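# On the Pure Differential Privacy of Modular Secure Aggregation with Arbitrary Local Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Secure aggregation gives a server the sum of the clients' messages modulo an integer $M$. Privacy analyses usually discard the modular reduction as post-processing. We ask what pure differential privacy (DP) guarantee the modular sum has if all we know is that each of $N$ clients adds independent noise that is $\varepsilon$-DP on its own. Over the integers the answer is $\varepsilon$ for every $N$. We show that modulo $M$, for any noise and in any dimension, the privacy loss never exceeds the loss of a sum of $N$ discrete Laplace variables at distance $\lceil M/2\rceil$ from its centre. The proof rests on a new pointwise comparison for the privacy loss of sums. For fixed $\varepsilon$ and large even $M$, we also determine the worst case up to a factor $1+o(1)$, for every growth rate of $N$. When $N=o(M^2)$, it is asymptotic to the solution $\bar\varepsilon$ of $\cosh\varepsilon=\cosh\bar\varepsilon+(2N/M)\sinh\bar\varepsilon$.

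## 1 Introduction

In federated learning (FL; McMahan et al., 2017), a server learns from data that remain with the clients. Two tools are commonly used to protect these data. The clients add noise to obtain differential privacy (DP; Dwork et al., 2006), and a secure aggregation protocol (SecAgg; Bonawitz et al., 2017) hides everything except the sum of their messages. Each record is then covered by the noise of all clients.

Heikkilä (2025) formalises this gain with *sum-dominating mechanisms*, whose privacy bounds hold for the aggregate. Such a mechanism is *properly* sum-dominating if its bound improves on the local ones. The examples given there are specific noise families whose sums can be calculated. The same paper notes that practical SecAgg runs over a finite ring, and treats this as a restriction on the noise.

In this paper we ask how much privacy the ring itself provides. Suppose that each client has chosen its own noise, and that we only know the resulting local pure DP guarantees. What is the best pure DP guarantee that can be certified for the aggregate?

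Without a modulus there is no gain, because the far tails of a sum of Laplace variables are as revealing as those of a single one. On a cycle, however, the privacy losses at successive outputs add up to zero. A large loss at one output must therefore be balanced by a fast decrease elsewhere. We show that the loss of an aggregate cannot decrease faster than it does with discrete Laplace noise.

**Our Contribution**

- We prove a pointwise comparison between the privacy loss of any sum of independent pure DP noises and that of a sum of discrete Laplace noises (Theorem 4.7).
- We derive a pure DP guarantee for modular SecAgg that allows unequal local guarantees and does not depend on the dimension (Theorem 4.8). With equal guarantees it gives a closed-form calibration rule and a bound of order $M/N$ (Theorem 4.9).
- We determine the worst case, including its leading constant, for large even $M$ and all $N$ (Theorem 4.10). There are three regimes, according to whether $N$ is much smaller than, comparable to, or much larger than $M^2$.

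## 2 Related Work

Most work on DP with SecAgg fixes a noise family. The discrete Gaussian (Kairouz et al., 2021) and Skellam (Agarwal et al., 2021) mechanisms are analysed over the integers, and their Rényi-type guarantees pass to the ring by post-processing. Pure DP can be obtained by dividing one discrete Laplace variable into shares (Goryczka & Xiong, 2017; Balle et al., 2020). This is much more accurate than adding locally private noise, but all clients must use the prescribed shares.

Other results apply to arbitrary noise. Mattner & Roos (2007, Corollary 1.6) bound the total variation distance between an integer sum and its unit shift. Shuffling amplifies arbitrary local randomisers (Feldman et al., 2021), but single-message shuffling does not improve pure DP (Balcer & Cheu, 2020).

The closest result we know is due to Balle et al. (2019). They observe that adding a second Laplace variable does not improve on the better of the two pure guarantees. They also show that post-processing by a kernel whose rows have likelihood ratios at least $1-\gamma$ multiplies $e^\varepsilon-1$ by at most $\gamma$. For $\varepsilon$-DP noise on an even cycle, one can only guarantee $1-\gamma=e^{-\varepsilon M/2}$. Iterating their bound therefore needs order $e^{\varepsilon M/2}$ clients for a constant-factor gain. We show that, for fixed $\varepsilon$, the correct order is $M$.

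Discrete Laplace noise has well-known optimality properties for a single release (Ghosh et al., 2012; Awan & Ramasethu, 2023), and our Lemma A.1 is a cyclic statement of this kind. The cyclic geometric distribution in that lemma is also used for two-party noise generation by Alabi & Khabiboulline (2026).

Our proof borrows three ideas. Theorem 4.7 is analogous to the lower bound of Li & Yau (1986) on the second derivative of the logarithm of a solution to the heat equation. The graph versions of that bound (Bauer et al., 2015; Dier et al., 2021) concern a given heat semigroup, whereas our convolution factors are unknown. Combining a one-sided derivative bound with periodicity is classical for conservation laws (Lax, 1957). Finally, we use total positivity (Karlin, 1968).

## 3 Background

Let $\mathbb G=\mathbb Z_M^d$. Client $i$ holds data $D_i$ and draws noise $X_i$. The server receives

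$$\sum_{i=1}^N\big(f_i(D_i)+X_i\big)\in\mathbb G. \tag{1}$$

We write $p_i$ for the probability mass function (pmf) of $X_i$, and $h=p_1*\dots*p_N$. The *sensitivity set* $\mathcal V=-\mathcal V\subseteq\mathbb G$ consists of the possible changes in $\sum_i f_i(D_i)$ between neighbouring data sets. The protection granularity enters only through $\mathcal V$.

### 3.1 Differential Privacy

**Definition 3.1** (Dwork et al., 2006). A mechanism $\mathcal A$ is $\varepsilon$-DP if $\mathbb P(\mathcal A(D)\in E)\le e^\varepsilon\,\mathbb P(\mathcal A(D')\in E)$ for all neighbouring $D,D'$ and all events $E$.

The smallest such parameter for (1) is

$$\varepsilon(h)=\max_{v\in\mathcal V}\ \max_{x:\,h(x)>0}\ell_v(x),\qquad \ell_v(x)=\log\frac{h(x-v)}{h(x)}.$$

We call $\ell_v$ the privacy loss. Randomised response with parameter $\bar\varepsilon$ dominates every $\bar\varepsilon$-DP mechanism in all hockey-stick divergences (Kairouz et al., 2015). A bound $\varepsilon(h)\le\bar\varepsilon$ thus makes it a sum-dominating mechanism in the sense of Heikkilä (2025, Definition 4.2).

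The discrete Laplace distribution with parameter $\varepsilon$ has pmf proportional to $a^{|j|}$ on $\mathbb Z$, where $a=e^{-\varepsilon}$. Its variance and characteristic function are

$$\sigma^2=\frac1{\cosh\varepsilon-1},\qquad \varphi(\omega)=\frac{(1-a)^2}{|1-ae^{i\omega}|^2}=\frac1{1+\sigma^2(1-\cos\omega)}.$$

### 3.2 Problem with Extracting Laplace Noise from the Sum

A natural first attempt is to write each noise as a standard noise plus an independent remainder. Let $p$ be $\varepsilon$-DP on $\mathbb Z_M$ for $\mathcal V=\{\pm1\}$. Then $(p(x)-ap(x-1))/(1-a)$ is a pmf, so $p$ has a one-sided geometric factor. In particular, $\hat p(k)=\sum_xp(x)e^{2\pi ikx/M}$ satisfies

$$|\hat p(k)|\le\varphi(2\pi k/M)^{1/2}. \tag{2}$$

The factor can be taken in either direction, so two clients together provide one discrete Laplace variable.

This argument loses half of the clients, and no factorisation can recover them. For even $M$, the pmf proportional to $(1,a,1,a,\dots)$ attains (2) at $k=M/2$. A sum of $N$ such noises therefore contains at most $N/2$ Laplace factors. The sharp constant requires a comparison that holds without a factorisation.

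### 3.3 Trust Model

We assume an honest-but-curious server and an ideal aggregator that reveals only the residue (1). If some clients disclose their noise to the server, our bounds apply with those clients left out.

We analyse a single aggregation, and several rounds can be handled by composition. With several noisy local optimisation steps, later gradients depend on earlier noise, so the update need not have the form (1). We make no claim about that case and do not use the multi-step theorem of Heikkilä (2025).

## 4 Privacy Accounting for a Modular Sum

**Assumption 4.1.** The noises $X_i$ are independent of each other and of the data. For some $\varepsilon_i\in(0,\infty)$ and $a_i=e^{-\varepsilon_i}$, we have $p_i(x+v)\ge a_ip_i(x)$ for all $x\in\mathbb G$ and $v\in\mathcal V$.

The coordinates of $X_i$ may be dependent. We assume no symmetry, unimodality or divisibility.

**Definition 4.2** (Reference loss). Let $z$ be the pmf on $\mathbb Z$ of a sum of independent discrete Laplace variables with parameters $\varepsilon_1,\dots,\varepsilon_N$. The reference loss is

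$$L(k)=\log(z_{k-1}/z_k),\qquad k\in\mathbb Z.$$

Since $z$ is symmetric and log-concave, $L$ is nondecreasing and $L(1-k)=-L(k)$. Its characteristic function is positive, so $z_0>z_1$ and $L(1)>0$. Also $L(k)\le\min_i\varepsilon_i$. This inequality is strict for $N\ge2$, because $z_k-a_iz_{k-1}$ is then the convolution of a positive sequence with a nonzero nonnegative one.

We first prove the comparison for smoothed references. Call a sequence *regular* if it is the convolution of $(r^{j^2})_{j\in\mathbb Z}$, for some $0<r<1$, with finitely many sequences of the form $(a^j1_{j\ge0})$ or $(a^{-j}1_{j\le0})$, where each factor has its own $a\in(0,1)$.

We extend all sequences to real arguments by linear interpolation. We fix $v\in\mathcal V$ and consider operators that act on sequences and on functions on $\mathbb G$ by

$$\Lambda y_j=\alpha y_{j-1}-\beta y_j+y_{j+1},\qquad \Lambda g(x)=\alpha g(x-v)-\beta g(x)+g(x+v).$$

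**Lemma 4.3.** *Let $y$ be regular.*

1. *The ratio $y(\theta+1)/y(\theta)$ is continuous and strictly decreasing in $\theta\in\mathbb R$.*
2. *For any $\alpha,\beta$, if the sequence $\Lambda y_j/y_j$ strictly increases at one step, it does so at every later step. If it strictly decreases at one step, it does so at every earlier step.*
3. *For each $n\in\mathbb Z$ there are $\alpha,\beta$ such that $\Lambda y_n=\Lambda y_{n+1}=0$ and $\Lambda y_j>0$ for all other $j$. We call this $\Lambda$ the chord operator of $y$ at $n$.*

*Proof.* All minors of the Gaussian kernel $r^{(j-k)^2}$ are positive. All minors of a one-sided geometric kernel are nonnegative, and its principal minors equal one (Karlin, 1968). By the Cauchy–Binet formula, all minors of $(y_{j-k})_{j,k}$ are positive.

The minors of order two show that $y_{j+1}/y_j$ strictly decreases. Between consecutive integers, $y(\theta+1)/y(\theta)$ is a ratio of positive affine functions and hence monotone. This proves part 1.

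Put $\xi_j=y_{j-1}/y_j$ and $\zeta_j=y_{j+1}/y_j$. Then $\xi_j$ strictly increases. The minors of order three show that three consecutive rows $(1,\xi_j,\zeta_j)$ have positive determinant. Hence the slopes $s_j=(\zeta_{j+1}-\zeta_j)/(\xi_{j+1}-\xi_j)$ strictly increase.

The sequence $\Lambda y_j/y_j=\alpha\xi_j+\zeta_j-\beta$ has increments $(\xi_{j+1}-\xi_j)(\alpha+s_j)$, which proves part 2. For part 3, take $\alpha=-s_n$ and $\beta=\alpha\xi_n+\zeta_n$. ∎

We compare a function on $\mathbb G$ with $y$ by assigning to each point the position at which $y$ has the same likelihood ratio.

**Definition 4.4.** A positive function $g$ on $\mathbb G$ *follows* a regular sequence $y$ if there is $\theta:\mathbb G\to\mathbb R$ such that, for all $x$,

$$\frac{g(x+v)}{g(x)}=\frac{y(\theta(x)+1)}{y(\theta(x))}\qquad\text{and}\qquad\theta(x+v)\le\theta(x)+1.$$

This property can be verified through linear inequalities.

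**Lemma 4.5.** *Let $g>0$. Suppose that every ratio $g(x+v)/g(x)$ is in the range of $y(\theta+1)/y(\theta)$, and that $\Lambda g\ge0$ for every chord operator of $y$. Then $g$ follows $y$.*

*Proof.* The first assumption defines $\theta$ uniquely. Fix $x$ and put $t=\theta(x-v)$, so that $(g(x-v),g(x))=\lambda\,(y(t),y(t+1))$ for some $\lambda>0$. The chord operator at $\lfloor t+1\rfloor$ satisfies $\Lambda y(t+1)=0$ by interpolation. Therefore

$$0\le\Lambda g(x)=g(x+v)-\lambda y(t+2).$$

Thus $g(x+v)/g(x)\ge y(t+2)/y(t+1)$, and Lemma 4.3(1) gives $\theta(x)\le t+1$. ∎

The next lemma is the main step. It adds one client's arbitrary noise to $g$ and the corresponding Laplace noise to the reference.

**Lemma 4.6.** *Let $g$ follow $y$, let $0<a<1$, and let $p$ be a pmf on $\mathbb G$ with $p(x\pm v)\ge ap(x)$. Put $y'_j=\sum_{m\in\mathbb Z}a^{|m|}y_{j+m}$. Assume that $y'_{j+1}/y'_j$ tends to $a$ as $j\to\infty$ and to $1/a$ as $j\to-\infty$. Then $g*p$ follows $y'$.*

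*Proof.* The functions $p(\cdot\pm v)-ap$ are nonnegative and have sum $1-a>0$. Since $g>0$, all ratios $(g*p)(x+v)/(g*p)(x)$ lie in $(a,1/a)$, which is the range for $y'$. By Lemma 4.5, it remains to prove $\Lambda(g*p)\ge0$ when $\Lambda$ is the chord operator of $y'$ at some $n$. We do this by constructing nonnegative multipliers for the constraints on $p$.

*Step 1: multipliers for the reference.* The sequences $u_j=\sum_{m\ge0}a^my_{j+m}$ and $w_j=\sum_{m\ge0}a^my_{j-m}$ are regular. They satisfy

$$y_j=u_j-au_{j+1}=w_j-aw_{j-1}, \tag{3}$$

$$(1-a^2)u_j=y'_j-ay'_{j-1},\qquad (1-a^2)w_j=y'_j-ay'_{j+1}. \tag{4}$$

Applying $\Lambda$ to (4) gives $\Lambda u_n<0=\Lambda u_{n+1}$ and $\Lambda w_n=0>\Lambda w_{n+1}$. By Lemma 4.3(2), the sequences

$$A_j=1_{j\ge n}\,\Lambda u_{j+1},\qquad B_j=1_{j\le n}\,\Lambda w_j$$

are nonnegative, and both vanish at $n$. Using the first identity in (3) for $j\ge n+1$ and the second for $j\le n$, we get

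$$\Lambda y_j=(A_{j-1}-aB_{j-1})+(B_j-aA_j). \tag{5}$$

*Step 2: a monotone ratio.* Put $E_j=y_{j+1}-B_j+aA_j$. Substituting (3) gives

$$E_j=\begin{cases}a\alpha\,y_j+(1-a\beta+a^2\alpha)\,u_{j+1},&j\ge n,\\ (\beta-a)\,y_j-(\alpha-a\beta+a^2)\,w_{j-1},&j\le n.\end{cases}$$

Letting $j\to-\infty$ and $j\to\infty$ in $\Lambda y'_j/y'_j\ge0$ shows, respectively, that

$$1-a\beta+a^2\alpha\ge0\qquad\text{and}\qquad\alpha-a\beta+a^2\ge0.$$

By log-concavity of $y$, the ratio $u_{j+1}/y_j$ is nonincreasing and $w_{j-1}/y_j$ is nondecreasing. Both formulas for $E_j$ hold at $n$, so $E_j/y_j$ is nonincreasing on all of $\mathbb Z$. It follows that $F(t)=E(t)/y(t)$ is nonincreasing on $\mathbb R$.

*Step 3: multipliers for $g$.* Define

$$\tilde A(x)=g(x)\frac{A(\theta(x))}{y(\theta(x))},\qquad \tilde B(x)=g(x)\frac{B(\theta(x))}{y(\theta(x))}.$$

Identity (5) extends to real arguments. Evaluate it at $\theta(x-v)+1$ and multiply by $g(x-v)/y(\theta(x-v))$. This gives

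$$\alpha g(x-v)-\beta g(x)-(\tilde A-a\tilde B)(x-v)=-g(x)F(\theta(x-v)+1).$$

By the definition of $E$,

$$g(x+v)-(\tilde B-a\tilde A)(x)=g(x)F(\theta(x)).$$

We add these equations. Since $\theta(x)\le\theta(x-v)+1$ and $F$ is nonincreasing,

$$\Lambda g(x)\ge(\tilde A-a\tilde B)(x-v)+(\tilde B-a\tilde A)(x). \tag{6}$$

*Step 4: summation.* Fix $x_0$ and put $q(x)=p(x_0-x)$. Multiplying (6) by $q(x)$ and summing over $\mathbb G$ gives

$$\Lambda(g*p)(x_0)\ge\sum_x\tilde A(x)\big(q(x+v)-aq(x)\big)+\sum_x\tilde B(x)\big(q(x)-aq(x+v)\big).$$

Every term on the right is nonnegative. ∎

We can now add the clients one at a time and remove the smoothing.

**Theorem 4.7** (Pointwise comparison). *Under Assumption 4.1, let $v\in\mathcal V$, $h(x)>0$ and $k\in\mathbb Z$. If $\ell_v(x)>L(k)$, then*

$$\ell_v(x-jv)\ge L(k-j)\qquad\text{for all integers }j\ge0.$$

*Proof.* Order the clients so that $a_1\le\dots\le a_N$. For $0<r<1$, let $\nu_r$ be the mixture of the point mass at $0$, with weight $1-r$, and the uniform distribution on $\mathbb G$. Set

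$$y^{(0)}_j=r^{j^2},\qquad g^{(0)}(x)=\sum_jy^{(0)}_j\,\nu_r(x-jv).$$

The ratio $y^{(0)}(\theta+1)/y^{(0)}(\theta)$ has range $(0,\infty)$, and $\Lambda g^{(0)}(x)=\sum_j(\Lambda y^{(0)}_j)\,\nu_r(x-jv)$. By Lemma 4.5, $g^{(0)}$ follows $y^{(0)}$.

Put $g^{(i)}=g^{(i-1)}*p_i$ and $y^{(i)}=y^{(i-1)}*(a_i^{|j|})_j$. By the ordering, the series $\sum_jy^{(i)}_js^j$ converges for $s>0$ exactly when $a_i<s<1/a_i$. The monotone ratios $y^{(i)}_{j+1}/y^{(i)}_j$ therefore have the limits required in Lemma 4.6. By induction, $g^{(N)}$ follows $y^{(N)}$.

As $r\to0$, $g^{(N)}$ tends to $h$, and $y^{(N)}$ tends pointwise to a positive multiple of $z$. If $\ell_v(x)>L(k)$, then $\theta(x-v)>k-1$ for all small $r$. Hence $\theta(x-v-jv)>k-1-j$, which means that

$$\frac{g^{(N)}(x-jv-v)}{g^{(N)}(x-jv)}>\frac{y^{(N)}_{k-j-1}}{y^{(N)}_{k-j}}.$$

By Assumption 4.1, $h$ is positive on all of $x+\mathbb Zv$, so we can let $r\to0$. ∎

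Going once around the ring turns this comparison into our main privacy guarantee.

**Theorem 4.8.** *Under Assumption 4.1, for every dimension $d$ and every sensitivity set $\mathcal V$,*

$$\varepsilon(h)\le L(\lceil M/2\rceil). \tag{7}$$

*Conversely, let $M$ be even, $d=1$ and $\mathcal V=\{\pm1\}$. If the clients use discrete Laplace noise reduced modulo $M$, then for every integer $0\le k<M/2$,*

$$\varepsilon(h)\ge L(k+1)-\frac1{M/2-k}\log\frac2{1-e^{-ML(M/2)}}. \tag{8}$$

*Proof.* Put $m=\lceil M/2\rceil$ and suppose that $\ell_v(x)>L(m)$. Since $Mv=0$, Theorem 4.7 gives

$$0=\sum_{j=0}^{M-1}\ell_v(x-jv)>\sum_{j=0}^{M-1}L(m-j).$$

By $L(1-k)=-L(k)$, the last sum is $0$ for even $M$ and $L(m)$ for odd $M$. This contradiction proves (7).

For (8), we have $h(x)=\sum_jz_{x+jM}$. Thus $h(k)\ge z_k$, and by symmetry and log-concavity,

$$h(M/2)=2\sum_{j\ge0}z_{M/2+jM}\le\frac{2z_{M/2}}{1-e^{-ML(M/2)}}.$$

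Now combine $\log(z_k/z_{M/2})\ge(M/2-k)L(k+1)$ with $\log(h(k)/h(M/2))\le(M/2-k)\,\varepsilon(h)$. ∎

For $N\ge2$, the bound (7) is strictly smaller than every $\varepsilon_i$. As $M\to\infty$ it tends to $\min_i\varepsilon_i$, which is the worst case over the integers.

In the rest of this section, all clients have the same parameter $\varepsilon$ and $M$ is even. For $s\ge0$, let $\kappa(s)\in[0,\varepsilon)$ be the solution of

$$\sinh\kappa=s\,(\cosh\varepsilon-\cosh\kappa).$$

The function $\kappa$ is continuous and increasing. It satisfies $\kappa(s)\le s/\sigma^2$, with asymptotic equality as $s\to0$, and it tends to $\varepsilon$ as $s\to\infty$.

**Theorem 4.9** (Calibration). *For $N\ge2$,*

$$L(k+1)\ge\kappa\Big(\frac k{N-1}\Big)\quad(k\ge1),\qquad L(k)\le\kappa\Big(\frac k{N-1}\Big)\quad(1\le k\le N-1). \tag{9}$$

*Consequently, if $N-1\ge M/2$, the aggregate is $\bar\varepsilon$-DP for every $\bar\varepsilon>0$ with*

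$$\cosh\varepsilon\le\cosh\bar\varepsilon+\frac{2(N-1)}M\sinh\bar\varepsilon.$$

*In particular, it then satisfies $\varepsilon(h)\le M(\cosh\varepsilon-1)/(2(N-1))$.*

*Proof.* The generating function $Z(s)=\sum_kz_ks^k$ is proportional to $(2\cosh\varepsilon-s-1/s)^{-N}$. Hence

$$(2\cosh\varepsilon-s-1/s)\,sZ'(s)=N(s-1/s)Z(s).$$

Comparing coefficients of $s^k$ and dividing by $z_k$ gives

$$2k\cosh\varepsilon=(N-1+k)e^{L(k)}-(N-1-k)e^{-L(k+1)}. \tag{10}$$

If both losses in (10) are replaced by $t$, the right side becomes $f(t)=2k\cosh t+2(N-1)\sinh t$. This function increases for $t\ge0$ and equals $2k\cosh\varepsilon$ at $t=\kappa(k/(N-1))$.

Since $L(k)\le L(k+1)$, equation (10) gives $f(L(k+1))\ge2k\cosh\varepsilon$. For $k\le N-1$ it also gives $f(L(k))\le2k\cosh\varepsilon$. This proves (9). The remaining claims follow from (7) with $k=M/2$. ∎

Finally, we determine the worst case. Let $\varepsilon^*(M,N)$ be the maximum of $\varepsilon(h)$ under Assumption 4.1 when $d=1$ and $\mathcal V=\{\pm1\}$.

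This is also the maximum over all $d$ and $\mathcal V$. To see this, fix $v$ of order $m$ and condition each noise on its coset of $\mathbb Zv$. Then $h$ is a mixture of translates of sums of admissible noises on $\mathbb Z_m$, and mixing preserves pure DP. Since $m$ divides $M$, these noises extend periodically to $\mathbb Z_M$ without changing the privacy loss of their sum.

Write $\vartheta_\tau$ for the density of $\mathcal N(0,\tau)$ reduced modulo $1$, and put

$$\rho_M=\frac{\coth(\varepsilon M/4)}{1+\sigma^2(1-\cos(2\pi/M))}.$$

**Theorem 4.10** (Worst case). *Fix $\varepsilon>0$, let $M\to\infty$ through even integers, and let $N=N(M)\ge1$.*

1. *If $N/M^2\to0$, then $\varepsilon^*(M,N)\sim\kappa\big(M/(2N)\big)$.*
2. *If $N\sigma^2/M^2\to\tau\in(0,\infty)$, then $\varepsilon^*(M,N)\sim M^{-1}\max_t|\vartheta_\tau'(t)|/\vartheta_\tau(t)$.*
3. *If $N/M^2\to\infty$, then $\varepsilon^*(M,N)\sim(4\pi/M)\,\rho_M^N$.*

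*Proof.* Parts 2 and 3 are proved in Appendix A.2. For part 1, the behaviour of $\kappa$ at $0$ and $\infty$ implies that $\kappa(cs)/\kappa(s)\to1$ as $c\to1$, uniformly in $s>0$. We claim that

$$L(k)\sim\kappa(k/N)\quad\text{whenever }k\to\infty, \tag{11}$$

however $N$ varies. By passing to subsequences, it suffices to consider three cases.

- If $k/N\to\infty$, both sides tend to $\varepsilon$. This follows from (9) and $L\le\varepsilon$, or directly if $N=1$.
- If $k\le N-1$, the claim follows from the two bounds in (9).
- If $k/N\to s\in[1,\infty)$, then (9) gives the lower bound. Since $L$ is monotone and bounded, there is $k'\in[k,k+\sqrt k]$ with $L(k'+1)-L(k')\to0$. Equation (10) at $k'$ gives $L(k')\to\kappa(s)$, and $L(k)\le L(k')$.

The upper bound in part 1 follows from (7) and (11). For the lower bound, fix $\eta\in(0,1)$ and use (8) with $k=\lfloor(1-\eta)M/2\rfloor$. Since $N=o(M^2)$, we have $M\kappa(M/(2N))\to\infty$. The subtracted term in (8) is therefore $O(1/(\eta M))=o(\kappa(M/(2N)))$. Apply (11) and let $\eta\to0$. ∎

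In the first regime, the total Laplace noise has standard deviation $\sigma\sqrt N=o(M)$, so the aggregate still carries useful information. Theorem 4.10 shows that (7) is asymptotically exact throughout this regime. In the third regime, the aggregate is close to uniform.

## 5 Numerical Examples

Table 1 evaluates our bounds for local parameter $\varepsilon=1$. The upper bounds come from Theorem 4.9. The lower bounds come from (8) and (9), with the stated $k$.

**Table 1:** Bounds on $\varepsilon^*(M,N)$ for $\varepsilon=1$. Without a modulus, the worst case is $1$ in every row.

| $M$ | $N$ | $\sigma\sqrt N$ | $k$ | Lower bound | Upper bound |
|---|---|---|---|---|---|
| $2^{10}$ | 513 | 31 | 477 | 0.393 | 0.434 |
| $2^{16}$ | 32769 | 246 | 32488 | 0.428 | 0.434 |
| $2^{10}$ | 5121 | 97 | 431 | 0.037 | 0.055 |

The first two rows have $M=2(N-1)$, for which the upper bound is exactly $\log\cosh\varepsilon$. If each client contributes one bit and uses Laplace noise, these rings hold the true sum with a margin of more than eight standard deviations on each side. The modulus then more than halves the pure DP parameter with a negligible effect on accuracy. The third row would suit a count that is known to be small.

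## 6 Discussion

We have shown that the finite ring used in SecAgg improves any collection of local pure DP guarantees for additive noise, and we have found the asymptotically exact size of this improvement. The accountant only needs the modulus and the local parameters.

We have not determined $\varepsilon^*(M,N)$ exactly at finite $M$. We conjecture that for even $M$ it is attained when every client uses the cyclic geometric noise of Appendix A.1. Our sharpness results also concern the worst sensitivity set. A particular set can allow a better guarantee, as Appendix A.3 shows, and the optimal constants for such sets remain open.

## A Appendix

### A.1 Properties of a Single Noise

Let $M\ge4$ be even, and let $\mathcal C$ be the polytope of pmfs on $\mathbb Z_M$ with $p(x\pm1)\ge ap(x)$. Write $\operatorname{dist}$ for the distance on $\mathbb R/M\mathbb Z$. The *cyclic geometric* pmf is $T(x)\propto a^{\operatorname{dist}(x,0)}$.

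The function $(1+a^2)T(x)-aT(x-1)-aT(x+1)$ is proportional to $1_{x=0}-a^{M/2}1_{x=M/2}$. Taking Fourier coefficients at $0$ and $1$ gives $\hat T(1)=\rho_M$.

**Lemma A.1.** *If all superlevel sets of $f:\mathbb Z_M\to\mathbb R$ are arcs, then the maximum of $\sum_xp(x)f(x)$ over $\mathcal C$ is attained at a translate of $T$. In particular, $|\hat p(1)|\le\rho_M$ for all $p\in\mathcal C$.*

*Proof.* By continuity, we may break ties along a maximal nested family of arcs and assume that $f$ is injective. Let $p$ be a maximising vertex, with value $\mu$.

Call an edge $(x,x+1)$ slack if $|\log(p(x+1)/p(x))|<\varepsilon$. If two edges were slack, we could scale the arc between them slightly up or down and renormalise, so $p$ would not be a vertex. The $M$ increments of $\log p$ sum to zero and $M$ is even, so there cannot be exactly one slack edge either. Thus $M/2$ edges rise by $\varepsilon$ and $M/2$ fall by $\varepsilon$.

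An arc that is entered by a rising edge and left by a falling edge can be scaled down slightly. By optimality, $\sum p(x)(f(x)-\mu)\ge0$ on such an arc. Likewise, this sum is at most zero on an arc that is entered by a falling edge and left by a rising edge.

If the rising edges were not consecutive, we would obtain four consecutive arcs of alternating types. They would contain four points, in cyclic order, with $f\ge\mu$, $f\le\mu$, $f\ge\mu$ and $f\le\mu$. Since $f$ is injective, some superlevel set would then fail to be an arc. Hence $p$ is a translate of $T$.

For the last claim, take $f(x)=\cos(2\pi x/M-\arg\hat p(1))$. ∎

The next lemma shows that every admissible noise has nearly the Laplace variance within a window of bounded length. Given $X\sim p$, let $J$ be uniform among the $K$ arcs of $K$ consecutive points that contain $X$. We calculate conditional means and variances by identifying $J$ with an integer interval.

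**Lemma A.2.** *For every $\eta>0$ there is $K$ such that $\mathbb E\operatorname{Var}(X\mid J)\ge\sigma^2-\eta$ for all large even $M$ and all $p\in\mathcal C$.*

*Proof.* For $b>0$, put

$$m_b=\inf_c\sum_xT(x)\min\{\operatorname{dist}(x,c)^2,b^2\}.$$

As $M\to\infty$, the centred representative of $T$ converges in total variation to the law of a discrete Laplace variable $Y$. Hence $m_b\to\inf_c\mathbb E\min\{(Y-c)^2,b^2\}$. By Fatou's lemma, this limit tends to $\sigma^2$ as $b\to\infty$. Fix $b$ such that $m_b\ge\sigma^2-\eta/2$ for all large $M$.

An arc $J$ is selected with probability $p(J)/K$. Given $J$, the law of $X$ is $p$ restricted to $J$. Let $c_J$ be its mean, and let $x_-,x_+$ be the endpoints of $J$. Define

$$q(x)=\max_{x'\in J}\,p(x')\,a^{\operatorname{dist}(x,x')}.$$

This function is a multiple of an element of $\mathcal C$ and equals $p$ on $J$. Outside $J$, the maximum is attained at an endpoint. The mass of $q$ outside $J$ is therefore at most $C(p(x_-)+p(x_+))$, where $C=2a/(1-a)$.

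Applying Lemma A.1 to $f(x)=-\min\{\operatorname{dist}(x,c_J)^2,b^2\}$ and the normalisation of $q$ gives

$$p(J)\operatorname{Var}(X\mid J)\ge m_b\,p(J)-Cb^2\big(p(x_-)+p(x_+)\big).$$

Sum over $J$ and divide by $K$ to obtain $\mathbb E\operatorname{Var}(X\mid J)\ge m_b-2Cb^2/K$. It remains to take $K$ large. ∎

### A.2 Proof of Theorem 4.10, Parts 2 and 3

Below, $c$ denotes positive constants that depend only on $\varepsilon$. Put $\omega_k=2\pi k/M$. With sums over $-M/2<k\le M/2$, Fourier inversion gives

$$Mh(x)=\sum_k\hat h(k)e^{-i\omega_kx},\qquad M\big(h(x+1)-h(x)\big)=\sum_k\hat h(k)(e^{-i\omega_k}-1)e^{-i\omega_kx}. \tag{12}$$

By (2), every admissible $h$ satisfies

$$|\hat h(k)|\le\varphi(\omega_k)^{N/2}\le e^{-cNk^2/M^2}. \tag{13}$$

**Part 2.** Suppose that, for each fixed $k$, $\hat h(k)$ converges to the corresponding Fourier coefficient of a smooth positive density $H$ on $\mathbb R/\mathbb Z$. By (12), (13) and dominated convergence,

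$$Mh(x)=H(x/M)+o(1),\qquad M^2\big(h(x+1)-h(x)\big)=H'(x/M)+o(1),$$

uniformly in $x$. Hence

$$M\varepsilon(h)\to\max|H'|/H. \tag{14}$$

For Laplace noise reduced modulo $M$, we have $\hat h(k)=\varphi(\omega_k)^N\to e^{-2\pi^2k^2\tau}$. Thus $H=\vartheta_\tau$, which proves the lower bound.

For the upper bound, take any sequence of admissible noises and fix $\tau'\in(0,\tau)$. Choose $\eta>0$ with $\tau(1-\eta/\sigma^2)>\tau'$, and draw arcs $J_i$ independently for the clients as in Lemma A.2. Let $c_i$ and $V_i$ be the conditional mean and variance of $X_i$ given $J_i$. Since $|X_i-c_i|\le K$, Taylor expansion gives, for fixed $k$,

$$\mathbb E\big[e^{i\omega_kX_i}\mid J_i\big]=e^{i\omega_kc_i-\omega_k^2V_i/2}+O(M^{-3}).$$

All factors have modulus at most one, so the error in their product is $O(NM^{-3})=o(1)$.

The $V_i$ are independent and bounded. By Chebyshev's inequality, $W=\sum_iV_i/M^2$ exceeds $\tau'$ with probability tending to one. Consequently,

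$$\hat h(k)=e^{-2\pi^2k^2\tau'}\,\hat\nu_M(k)+o(1),$$

where $\nu_M$ is the law modulo $1$ of $\sum_ic_i/M+\sqrt{(W-\tau')_+}\,G$, and $G$ is an independent standard normal variable.

Every subsequence has a further subsequence along which $\nu_M$ converges weakly to some probability measure $\nu$. Then (14) holds with $H=\vartheta_{\tau'}*\nu$. Since $H$ is a mixture of translates of $\vartheta_{\tau'}$,

$$\max|H'|/H\le\max|\vartheta_{\tau'}'|/\vartheta_{\tau'}.$$

Letting $\tau'\uparrow\tau$ proves the upper bound.

**Part 3.** The formula for $\rho_M$ gives

$$e^{-\sigma^2\omega_1^2/2}\le\rho_M\le e^{-c/M^2}$$

for large $M$. Choose $\omega_*>0$ such that $\varphi(\omega)\le e^{-3\sigma^2\omega^2/8}$ for $|\omega|\le\omega_*$. If $|k|\ge2$ and $|\omega_k|\le\omega_*$, then

$$\varphi(\omega_k)^{1/2}/\rho_M\le e^{-\sigma^2\omega_1^2(3k^2/16-1/2)}\le e^{-\sigma^2\omega_k^2/16}.$$

If $|\omega_k|>\omega_*$, the same ratio is bounded away from one for large $M$. Hence $|\hat h(k)|\le\rho_M^Ne^{-cNk^2/M^2}$ for all $|k|\ge2$. Since $N/M^2\to\infty$,

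$$\sum_{|k|\ge2}|k|\,|\hat h(k)|=o(\rho_M^N)$$

uniformly over admissible noises.

By Lemma A.1, $|\hat h(1)|\le\rho_M^N\to0$. The first identity in (12) now gives $Mh=1+o(1)$, and the second gives

$$\varepsilon(h)=\frac{4\pi}M\big(|\hat h(1)|+o(\rho_M^N)\big).$$

The bound $|\hat h(1)|\le\rho_M^N$ is attained when every client uses $T$. ∎

### A.3 Larger Sensitivity Sets

Theorem 4.8 uses one shift $v$ at a time. If the local guarantees cover many shifts, the modulus can be replaced by the diameter of the ring measured in these shifts.

**Theorem A.3.** *Under Assumption 4.1, suppose that every multiple of an element of $\mathcal V$ is a sum of at most $R$ elements of $\mathcal V$, where $R\ge1$. Let $k^*$ be the largest integer $k\ge0$ with*

$$\log(z_0/z_k)\le R\,L(k+1).$$

*Then $\varepsilon(h)\le L(k^*+1)$. If all $\varepsilon_i=\varepsilon$, this gives $\varepsilon(h)=O(R/N)$, with a constant that depends only on $\varepsilon$.*

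*Proof.* The integer $k^*$ exists because $L$ is bounded and $z_k\to0$. By (7), there is a least $k\ge0$ with $\varepsilon(h)\le L(k+1)$. If $k=0$, we are done. Otherwise, choose $x$ and $v$ with $\ell_v(x)>L(k)$. Theorem 4.7 gives

$$\log\frac{z_0}{z_k}=\sum_{j=1}^kL(j)\le\log\frac{h(x-kv)}{h(x)}\le R\,\varepsilon(h)\le R\,L(k+1),$$

so $k\le k^*$.

With equal parameters, the last claim is immediate for $N=1$. For $N\ge2$, the bounds (9) and $L\le\varepsilon$ show that $L(j)$ is within constant factors of $\min\{1,j/N\}$ for $j\ge2$. Hence $\sum_{j\le k}L(j)\ge ck\,L(k+1)$ for $k\ge4$, where $j$ runs from $1$. It follows that $k^*=O(R)$ and $L(k^*+1)=O(R/N)$. ∎

For example, a scalar query with sensitivity $\Delta$ has $R=\lceil M/(2\Delta)\rceil$. The guarantee then depends on the modulus only through $M/\Delta$.
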